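\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\da}{\mathord{\downarrow}}
\newcommand{\ua}{\mathord{\uparrow}}
\newcommand{\dda}{\mathord{\Downarrow}}
\newcommand{\dua}{\mathord{\Uparrow}}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\SCL}{\mathbf{SCL}}
\newcommand{\eps}{\varepsilon}

\title{Cartesian Closed Categories of Domains\\ under the Attribute--Object Duality}
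\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formal Concept Analysis is symmetric in objects and attributes, and for continuous domains this symmetry takes the form of Lawson duality. This paper asks which cartesian closed full subcategories of pointed continuous domains are closed under the duality. We call them symmetric. It is shown that the stably continuous lattices with compact top form the largest symmetric category containing the flat lattice of natural numbers. Beyond lattices there is no finite classification like those of Smyth and Jung: we construct continuum many symmetric categories, no two of which lie in a common one. Each is maximal among the symmetric categories of algebraic domains that are closed under lifting, and the same holds in the countably based setting. The proof rests on a dichotomy. In a symmetric category of algebraic domains closed under lifting, either all objects are lattices, or every object remains a Lawson compact algebraic domain under any finite sequence of Lawson duals and order duals.
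\end{abstract}

\section{Introduction}

A formal context relates a set of objects to a set of attributes, and Formal Concept Analysis (FCA) \cite{GW} treats the two sets alike. Exchanging them gives another context, whose concept lattice is the order dual of the original one. Every construction on attributes therefore has a counterpart on objects.

Domain theory is governed by a different requirement. A class of domains can model higher types only if it is closed under products and function spaces, and the limits of this requirement are known exactly. Smyth \cite{Smyth} showed that the pointed countably based algebraic domains have a largest cartesian closed full subcategory. Jung \cite{Jung89,Jung90} showed that the pointed algebraic domains have exactly two maximal ones, and that so do the pointed continuous domains.

Zhang and Shen \cite{ZS} connected the two subjects through approximable concepts, and Hitzler, Kr\"otzsch and Zhang \cite{HKZ} obtained a cartesian closed category of contexts equivalent to that of algebraic lattices. Wang, Guo and Li \cite{WGL} represented all continuous domains, and subclasses such as the stably continuous semilattices, by continuous attribute concepts. They observed that their definitions can also be made for objects, and left the relationship between the two sides open. Abbadini and Jung \cite{AbJ} have since presented continuous domains as contexts whose two sides are dual in the sense of Lawson \cite{Lawson}. Further dualities of continuous posets are treated by Marqu\`es \cite{Marques}. For linear rather than cartesian structure, Huth, Jung and Keimel \cite{HJK} found a maximal $*$-autonomous category of continuous lattices.

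However, the usual cartesian closed categories do not survive the exchange of objects and attributes. Already the Lawson dual of an algebraic lattice need not be a lattice. Our aim is to find out how far cartesian closedness and the symmetry of FCA can coexist. We know of no earlier work on this question. Call a cartesian closed full subcategory of pointed continuous domains \emph{symmetric} if it is closed under Lawson duals. We prove three results.
\begin{enumerate}[(1)]
\item The stably continuous lattices with compact top form the largest symmetric category containing the flat lattice of natural numbers (Theorem~\ref{t:scl}).
\item Suppose a symmetric category of algebraic domains is closed under lifting and contains a non-lattice. Then, for each of its objects, Lawson duals and order duals can be taken in any order without leaving the Lawson compact algebraic domains (Theorem~\ref{t:dich}).
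\item There are continuum many explicit categories that are maximal among the symmetric categories of algebraic domains closed under lifting. No symmetric category of continuous domains contains two of them. The same holds for their countably based parts (Theorem~\ref{t:main}).
\end{enumerate}
Thus the one or two categories of Smyth and Jung give way to at least a continuum. We do not claim that our list of maximal categories is complete.

The proofs use Smyth's argument on minimal upper bounds and Jung's idea of testing a function space with two elements that have two minimal upper bounds. Several lemmas on function spaces are variants of results of Lawson and Xi \cite{LX}, Xi, Xu and Lawson \cite{XXL}, and Luan and Li \cite{LL25,LL26}, as indicated where they occur. The new ingredients are a calculus of iterated duals of function spaces, and a sequence of contexts along which bifiniteness fails at exactly one place.

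Section 2 fixes notation. Section 3 identifies the object concepts and treats stably continuous lattices. Section 4 develops the calculus of iterated duals and proves the dichotomy. Section 5 constructs the maximal categories, and Section 6 lists what remains open.

\section{Preliminaries}
\subsection{Domain theory}

We follow \cite{AJ,GHK}. A \emph{domain} is a continuous dcpo. We write $\dda x=\set{y}{y\ll x}$ and $\dua x=\set{y}{x\ll y}$, and similarly for sets. The compact elements of $D$ form $K(D)$, the ideals of a poset $P$ form $\Id(P)$, and the Scott-continuous maps from $D$ to $E$ form $[D\to E]$. The step function $U\searrow e$ has value $e$ on $U$ and $\bot$ elsewhere. Topological terms refer to the Lawson topology unless another topology is named.

An upper or lower set is \emph{finitely generated} if it is $\ua F$ or $\da F$ with $F$ finite. A pointed poset has \emph{property M} if every $\ua a\cap\ua b$ is finitely generated. We use the following standard facts.

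\begin{enumerate}[{\bf(D1)}]
\item The \emph{Lawson dual} $D^*$ of a domain is the set of its Scott-open filters under inclusion. It is a domain, $D^{**}\cong D$, and $U\ll V$ if and only if $U\subseteq\ua x$ for some $x\in V$. If $x\ll y$, then $y\in U\subseteq\dua x$ for some $U\in D^*$. Moreover $\Id(P)^*\cong\Id(P^\op)$.
\item An \emph{FS-domain} is a pointed dcpo whose identity is a directed supremum of Scott-continuous maps $\delta$, each having a finite set $M$ such that every $x$ satisfies $\delta(x)\le m\le x$ for some $m\in M$. FS-domains are Lawson compact domains, and continuous lattices are FS-domains. By \cite{Jung90}, a cartesian closed full subcategory of pointed domains consists of FS-domains, or consists of domains whose principal ideals are complete lattices.
\item In a compact space with a closed partial order, the upper and lower closures of closed sets are closed, and every point of a closed set lies above a minimal point of that set. Directed sets converge to their suprema and filtered sets to their infima.
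\item A pointed algebraic domain $D$ is Lawson compact if and only if $K(D)$ has property M. It is then a Priestley space whose clopen upper sets are the $\ua F$ with $F\subseteq K(D)$ finite. Conversely, a Priestley space in which every clopen upper set is a union of clopen sets $\ua x$ is an algebraic domain with its Lawson topology. Its compact elements are the $x$ with $\ua x$ clopen.
\item The algebraic FS-domains are called \emph{bifinite}. Call a finite set $S\subseteq K(D)$ \emph{normal} if every $S\cap\da x$ has a greatest element $p_S(x)$. A pointed algebraic domain is bifinite if and only if each finite set of compact elements lies in a normal set. Under property M, this says that finite sets of compact elements have finite closure under minimal upper bounds.
\end{enumerate}

When $K(D)$ has property M and $K_0\subseteq K(D)$ is finite, $K_{i+1}$ denotes the set of minimal upper bounds of subsets of $K_i$. These sets are finite and increasing.

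\subsection{Formal concept analysis}

A \emph{formal context} $(P_o,P_a,\vDash)$ has two derivation operators. The set $\alpha(A)$ consists of the attributes shared by the objects in $A$, and $\omega(B)$ consists of the objects having all attributes in $B$.

We recall the notions of \cite{WGL} in an equivalent form established there. A \emph{kernel attribute operator} is a map $\tau$ on subsets of $P_a$ that is contractive, idempotent and monotone on the sets $\alpha\omega(B)$. Put $\lceil B\rceil=\tau\alpha\omega(B)$. A nonempty family $\mathcal F$ of nonempty finite subsets of $P_a$ is a \emph{consistent selection} if each $\lceil F\rceil$, $F\in\mathcal F$, is a directed union of sets $\lceil G\rceil$ with $G\in\mathcal F$ and $G\subseteq\lceil F\rceil$. The \emph{continuous attribute concepts} are the directed unions of sets $\lceil F\rceil$ with $F\in\mathcal F$. Exchanging $P_o$ and $P_a$ defines \emph{continuous object concepts}.

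\section{Symmetric categories of continuous domains}

This section explains how Lawson duality arises from the two kinds of concepts and exhibits a first maximal symmetric category.

\subsection{Continuous object concepts}

The definitions above allow unrelated kernel operators on the two sides. We tie them together by taking both from a single relation. The result is a version of \cite[Section 6]{AbJ} in the setting of \cite{WGL}.

\begin{proposition}\label{p:context}
For every domain $D$ there is a context, with kernel operators and consistent selections on both sides, whose continuous attribute concepts form a copy of $D$ and whose continuous object concepts form a copy of $D^*$. The two kernel operators are the preimage and the image under one relation.
\end{proposition}
\begin{proof}
Let both the objects and the attributes be the filters of $D$ that are principal or Scott-open, with $G\vDash F$ if $G\subseteq F$. Write $F\prec G$ if there are $x\ll y$ with $x\in F$ and $G\subseteq\ua y$. This relation is transitive and interpolative, and it implies $G\subseteq F$. Hence preimage and image under $\prec$ are kernel operators for attributes and for objects, respectively.

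Select the singletons $\{\ua b\}$ on the attribute side and the singletons $\{U\}$, $U\in D^*$, on the object side. They generate the sets
\[
A_b=\set{F}{F\cap\dda b\ne\emptyset},\qquad O_U=\set{G}{(\exists y\in U)\ G\subseteq\ua y}.
\]
We have $\ua x\in A_b$ if and only if $x\ll b$, and $\ua y\in O_U$ if and only if $y\in U$. So $b\mapsto A_b$ and $U\mapsto O_U$ are order embeddings. Both send directed suprema to unions. In particular $A_b=\bigcup_{x\ll b}A_x$ and $O_U=\bigcup_{V\ll U}O_V$, where $V\ll U$ implies $V\in O_U$. Thus both selections are consistent, and the concepts are exactly the sets $A_b$ and $O_U$.
\end{proof}

\begin{definition}
A \emph{symmetric category} is a class $\bC$ of pointed domains, closed under isomorphism and equipped with all Scott-continuous maps, such that
\begin{enumerate}[{\bf(S1)}]
\item $\bC$ is closed under finite products and function spaces,
\item $D\in\bC$ implies $D^*\in\bC$.
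\end{enumerate}
It \emph{has lifting} if it is also closed under adjoining a new least element.
\end{definition}

Condition (S1) is equivalent to cartesian closedness \cite{Smyth,AJ}. If $\bC$ has lifting, then by (S2) it is also closed under adjoining a new greatest element.

\begin{lemma}\label{l:fs}
Every member $D$ of a symmetric category is an FS-domain with a compact greatest element.
\end{lemma}
\begin{proof}
The Scott-open filters containing $x$ have intersection $\ua x$. So the least element of $D^*$ is contained in every $\ua x$. It is therefore $\{\top\}$, and $\top$ is compact. In the second alternative of (D2), $D=\da\top$ is a continuous lattice. So $D$ is an FS-domain in both cases.
\end{proof}

\subsection{Stably continuous lattices}

Let $\SCL$ be the class of continuous lattices in which $\top$ is compact and $x\ll y,z$ implies $x\ll y\wedge z$. The closure properties in the next proposition are routine, and no novelty is claimed for them.

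\begin{proposition}\label{p:scl}
$\SCL$ is a symmetric category with lifting. It contains every symmetric category that consists of lattices.
\end{proposition}
\begin{proof}
Products and lifting are clear. Let $D,E\in\SCL$. In $D^*$ the least element is $\{\top\}$, and $U\vee V=\ua\set{u\wedge v}{u\in U,v\in V}$, which is Scott-open by multiplicativity. The top $\ua\bot$ is compact. If $U\subseteq\ua x\cap\ua y$ with $x\in V$ and $y\in W$, then $U\subseteq\ua(x\vee y)$ and $x\vee y\in V\cap W$. Hence $D^*\in\SCL$.

The space $[D\to E]$ is a continuous lattice. Its top is compact, being the only map that sends $\bot$ to $\top$. Each $g$ is the supremum of the functions $\dua x\searrow e$ with $e\ll g(x)$, and these are way below $g$. So if $f\ll g,h$, there are finite families with
\[
f\le\bigvee_i(\dua x_i\searrow a_i),\quad a_i\ll g(x_i),\qquad
f\le\bigvee_j(\dua y_j\searrow b_j),\quad b_j\ll h(y_j).
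\]
For sets $I,J$ of indices put $z_{IJ}=\bigvee_Ix_i\vee\bigvee_Jy_j$ and $e_{IJ}=(\bigvee_Ia_i)\wedge(\bigvee_Jb_j)$. Then $e_{IJ}\ll(g\wedge h)(z_{IJ})$. Taking $I=\set{i}{x_i\ll z}$ and $J=\set{j}{y_j\ll z}$ at each point $z$ gives $f\le\bigvee_{I,J}(\dua z_{IJ}\searrow e_{IJ})\ll g\wedge h$.

Finally, suppose that $D$ and $D^*$ are continuous lattices and $x\ll y,z$ in $D$. Choose $U\ni y$ and $V\ni z$ in $D^*$, both contained in $\dua x$. Every Scott-open filter containing $x$ contains $U\vee V$. Thus $y\wedge z\in U\vee V\subseteq\ua x$, and so $x\ll y\wedge z$. Together with Lemma~\ref{l:fs}, this proves the second assertion.
\end{proof}

A single non-lattice imposes a condition on every member of a symmetric category. Compare the theorem of Luan and Li \cite{LL26} that derives the web space property of a source space from Lawson compactness of function spaces. Here the hypothesis concerns the dual of the function space.

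\begin{proposition}\label{p:web}
Suppose a symmetric category $\bC$ contains a domain $E$ that is not a lattice. Then for every $D\in\bC$ and every open $U\subseteq D$, the set $\da U$ is open.
\end{proposition}
\begin{proof}
\emph{Step 1.} The domain $E$ has a top and filtered infima, so some $p,q\in E$ have no meet. Hence the set $I=\dda(\da p\cap\da q)$ is not directed. Take $a_0,b_0\in I$ with no upper bound in $I$, and interpolate to get $a,b\in I$ with $a_0\ll a$ and $b_0\ll b$. Choose $c\ll p$ and $d\ll q$, both above $a$ and $b$. Then
\begin{equation}\label{e:noint}
\text{no } e\in E \text{ satisfies } a,b\le e\le p,q,
\end{equation}
since an element way below such an $e$ would bound $a_0$ and $b_0$ in $I$.

\emph{Step 2.} Suppose $x\le u\in U$ and a net $(x_\nu)$ outside $\da U$ converges to $x$. By continuity there are $u'\ll u$ and a finite set $F$ with $u\notin\ua F$ and $\ua u'\cap C\subseteq U$, where $C=D\setminus\dua F$. Define four members of $Z=[D\to E]$. The maps $f$ and $g$ have the values $c$ and $d$ on $C$. The maps $f'$ and $g'$ have the values $p$ and $q$ on $\da u$. All four equal $\top$ elsewhere. Any map that is above $c$ at $\bot$ and equals $\top$ on $F$ is above $f$. Hence $f\ll f'$, and likewise $g\ll g'$.

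Since $\ua x_\nu\cap\ua u'\cap C=\emptyset$, compactness gives $x'_\nu\ll x_\nu$ with $\ua x'_\nu\cap\ua u'\cap C=\emptyset$. Let $h_\nu\in Z$ be $\top$ outside $C$, $a$ on $C\cap\dua u'$, $b$ on $C\cap\dua x'_\nu$, and $\bot$ elsewhere. Then $h_\nu\le f,g$, $h_\nu(u)=a$ and $h_\nu(x_\nu)\ge b$.

\emph{Step 3.} Choose $\mathcal U,\mathcal V\in Z^*$ with $f'\in\mathcal U\subseteq\ua f$ and $g'\in\mathcal V\subseteq\ua g$. Their upper bounds form a closed subset of the Lawson compact domain $Z^*$. Each upper bound contains some $h$ with $h\ll h'\le f',g'$ for a suitable $h'$, and containing $h$ is an open condition. So there are finitely many pairs $h^i\ll h'^i\le f',g'$ such that every upper bound contains some $h^i$.

Let $k_0\ll k\le f,g$. A Scott-open filter $\mathcal W$ with $k\in\mathcal W\subseteq\ua k_0$ is such an upper bound, so $k_0\le h^i$ for some $i$. As $\dda k$ is directed, $k\le h^i$ for some $i$. Passing to a subnet, we may therefore assume $h_\nu\le h\ll h'\le f',g'$ for all $\nu$.

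\emph{Step 4.} As $D$ is an FS-domain, $h\le h'\circ\delta$ for some $\delta$ as in (D2). On a further subnet, $\delta(x_\nu)\le m\le x_\nu$ for a fixed $m$. Then $m\le x\le u$, so $b\le h(x_\nu)\le h'(m)\le h'(u)$. Also $a\le h'(u)\le p,q$. This contradicts \eqref{e:noint}.
\end{proof}

The \emph{flat lattice of natural numbers} is the antichain $\mathbb N$ with $\bot$ and $\top$ adjoined.

\begin{theorem}\label{t:scl}
$\SCL$ is the largest symmetric category containing the flat lattice of natural numbers. In particular, it is a maximal symmetric category.
\end{theorem}
\begin{proof}
All elements of the flat lattice are compact, so it lies in $\SCL$. Its subset $\{0\}$ is open. The set $\{\bot,0\}$ is not, because the sequence $1,2,\dots$ converges to $\bot$. Apply Propositions~\ref{p:web} and~\ref{p:scl}.
\end{proof}

\section{Symmetric categories of algebraic domains}

For algebraic domains, the constraint imposed by a non-lattice can be applied again and again. This section carries out the iteration.

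\subsection{Admissible pairs}

Let $\bA$ be the class of pointed Lawson compact algebraic domains with a compact top. If $Y\in\bA$ is not a lattice, then some $a,b\in K(Y)$ have two distinct minimal upper bounds $c,d$. If $Y,Y^*\in\bA$, then one is a lattice exactly when the other is. Indeed, a bounded poset with property M and binary meets has binary joins.

For a Priestley space $X$, let $\LC(X,Y)$ be the poset of monotone locally constant maps $X\to K(Y)$. For a pointed algebraic domain $X$ and $Y\in\bA$, identify $[X\to Y]$ with the set of monotone maps $K(X)\to Y$. This is a closed subspace of $Y^{K(X)}$, hence a Priestley space, and we call its topology \emph{pointwise}. A \emph{basic set} is a clopen upper set of the form
\begin{equation}\label{e:basic}
B=\set{f}{e_j\le f(x_j)\text{ for }j=1,\dots,r},\qquad x_j\in K(X),\ e_j\in K(Y).
\end{equation}
Each $\ua f$ is a filtered intersection of basic sets. By compactness, every clopen upper set is a union of basic sets, and a clopen $\ua f$ is itself basic. If $X\in\bA$, then every $g\in\LC(X,Y)$ is Scott-continuous with finite image, and $\ua g$ is basic by (D4).

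\begin{definition}
A pair $(X,Y)$ of members of $\bA$ is \emph{admissible} if every basic set is $\ua G$ for a finite $G\subseteq\LC(X,Y)$.
\end{definition}

\begin{proposition}\label{p:adm}
For $X,Y\in\bA$ the following are equivalent:
\begin{enumerate}[(1)]
\item $(X,Y)$ is admissible.
\item $[X\to Y]$ is algebraic and its Lawson topology is the pointwise topology.
\item $\LC(X,Y)$ has property M.
\end{enumerate}
In this case $[X\to Y]\in\bA$ and $K([X\to Y])=\LC(X,Y)$.
\end{proposition}
\begin{proof}
By (D4), (1) implies (2), (3) and the final assertion.

(2) implies (1): It suffices to show that every compact $g$ lies in $\LC(X,Y)$. Write $\ua g=B$ as in \eqref{e:basic}. Let $x\in X$, and let $e$ be an upper bound of $\set{e_j}{x_j\le x}$. The map equal to $e$ on $\da x$ and to $\top$ elsewhere lies in $B$, so $g(x)\le e$. Thus $g(x)=\bigvee\set{e_j}{x_j\le x}$. This value is compact and depends on $x$ in a locally constant way.

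(3) implies (1): The set $B\cap\LC(X,Y)$ consists of the upper bounds in $\LC(X,Y)$ of the functions $\ua x_j\searrow e_j$. So it is generated by some $g_1,\dots,g_s$. Let $f\in B$ and put
\[
W_i=\set{x\in X}{g_i(z)\le f(z)\text{ for all }z\le x}.
\]
The set of $z$ with $g_i(z)\not\le f(z)$ is closed, and each of its points lies above a compact element belonging to it. Hence its upper closure is clopen, and $W_i$ is a clopen lower set. Let $W=W_i$ be maximal among these sets. We must show that $W=X$.

Otherwise take a minimal point $k$ of $X\setminus W$. Choose a compact $e\le f(k)$ above the finite set $g_i(W\cap\da k)\cup\set{e_j}{x_j\le k}$. The closed upper set generated by $\set{x\in W}{g_i(x)\not\le e}$ and $\set{x_j}{x_j\not\le k}$ misses $k$. So it misses a clopen lower set $V\ni k$. Let $h$ be $g_i$ on $W$, $e$ on $V\setminus W$, and $\top$ elsewhere. By the choice of $V$, the map $h$ is monotone and lies in $B\cap\LC(X,Y)$. Hence $g_l\le h$ for some $l$. But $h\le f$ on the lower set $W\cup\{k\}$, so $W_l$ properly contains $W$, a contradiction.
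\end{proof}

The next lemma is essentially known. See \cite{LL25} for a bifinite source and \cite{LX,XXL} for a bifinite target. We prove it in the form needed here.

\begin{lemma}\label{l:bif}
Let $X,Y\in\bA$. If $X$ or $Y$ is bifinite, then $(X,Y)$ is admissible. If $Y$ is bifinite, then so is $[X\to Y]$.
\end{lemma}
\begin{proof}
Let $X$ be bifinite and $f\in B$ as in \eqref{e:basic}. Take a normal set $S\subseteq K(X)$ containing all $x_j$. Working upwards through $S$, choose a monotone $\varphi:S\to K(Y)$ with $\varphi\le f$ and $e_j\le\varphi(x_j)$. Then $\varphi\circ p_S$ lies in $B\cap\LC(X,Y)$ and is below $f$. Compactness of $B$ gives admissibility.

Now let $Y$ be bifinite. Fix a finite $K_0\subseteq K(X)$ containing $\bot$ and a normal set $S\subseteq K(Y)$, and let $t(e)$ be the height of $e$ in $S$. Let $G$ consist of the monotone maps $g:K(X)\to S$ such that, for every $x\in K(X)$,
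\begin{equation}\label{e:height}
g(x)=g(k)\text{ for some }k\in K_{t(g(x))}\cap\da x .
\end{equation}
For $n=|S|$, such a map satisfies $g(x)=\max g(K_n\cap\da x)$. So $G$ is a finite subset of $\LC(X,Y)$, and it contains the least map. Any given finite subset of $\LC(X,Y)$ lies in $G$ once $K_0$ and $S$ are large enough. Both assertions will follow if $G\cap\da f$ is directed for every $f$.

Let $g_1,g_2\in G\cap\da f$. The monotone maps $g:K(X)\to S$ with $g_1,g_2\le g\le f$ form a closed set containing $p_S\circ f$. Take a minimal one. Suppose \eqref{e:height} fails at $x$, with $e=g(x)$ of least possible height. Then $e\ne\bot$, and $g<e$ on $K_{t(e)}\cap\da x$. Let $k\le x$ be a minimal upper bound of $K_{t(e)-1}\cap\da x$, and put $e'=g(k)<e$.

If $z\le x$ and $g(z)<e$, then \eqref{e:height} holds at $z$, so $g(z)\le e'$. For any $z\le x$ we have $g_i(z)=g_i(k')$ with $k'\in K_{t(e)}\cap\da x$, so $g_i(z)\le g(k')\le e'$. Therefore replacing the value $e$ by $e'$ on $\da x$ gives a smaller monotone map above $g_1$ and $g_2$. This contradiction shows $g\in G$.
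\end{proof}

We also need two converses, in which a function space forces a property of its source. The first is close to a result on supercompactly generated topologies reported in \cite[Section 1.1]{LL26}.

\begin{lemma}\label{l:force}
Let $Y\in\bA$ be a non-lattice.
\begin{enumerate}[(1)]
\item If $X$ is a Priestley space and $\LC(X,Y)$ has property M, then $X$ is an algebraic domain with its Lawson topology.
\item If $X$ is a pointed algebraic domain and $[X\to Y]$ is algebraic with Lawson topology equal to the pointwise topology, then $X$ is Lawson compact.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c\ne d$ be minimal upper bounds of $a,b\in K(Y)$.

(1) Let $U$ be a clopen upper set and $m$ a minimal point of $U$. By (D3) and (D4), it suffices to show that $\ua m$ is clopen. Let $g_1,\dots,g_s$ generate the upper bounds of $U\searrow a$ and $U\searrow b$ in $\LC(X,Y)$.

For a finite set $F\subseteq U\setminus\ua m$ we have $U\cap\da m\cap\da F=\emptyset$. By compactness there are clopen lower sets $V\ni m$ and $V'\supseteq F$ with $U\cap V\cap V'=\emptyset$. Consider the map that is $c$ on $U\cap V$, $d$ on $U\cap V'$, $\top$ on the rest of $U$, and $\bot$ outside $U$. It lies above some $g_i$. Minimality of $c$ and $d$ gives $g_i(m)=c$ and $g_i=d$ on $F$. The sets $F$ form a directed family, so one index $i$ serves for all of them. Then $\ua m=U\setminus g_i^{-1}(d)$, which is clopen.

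(2) Let $p,p'\in K(X)$, and let $U=\ua p\cap\ua p'$ in $K(X)$. Let $f$ be $c$ on $U$, $a$ on $\ua p\setminus U$, $b$ on $\ua p'\setminus U$, and $\bot$ elsewhere. It is minimal in the Scott-open set $\set{g}{a\le g(p),\ b\le g(p')}$, hence compact. Write $\ua f=B$ as in \eqref{e:basic}.

Suppose some $u\in U$ lies above none of the $x_j$ that belong to $U$. Let $f'$ be $d$ on $U\cap\da u$, $\top$ on $U\setminus\da u$, and $f$ outside $U$. Then $f'\in B$ but $f(u)\not\le f'(u)$, a contradiction. So $U$ is finitely generated.
\end{proof}

\subsection{Iterated duals}

For a domain $D$ put $D^{(-1)}=D^*$ and $D^{(0)}=D$. For $n\ge1$, as long as it makes sense, put
\[
D^{(n)}=(D^{(n-1)})^\op\quad(n\text{ odd}),\qquad D^{(n)}=(D^{(n-1)})^*\quad(n\text{ even}).
\]
Both operations are involutions. So the posets $D^{(n)}$ and $(D^*)^{(n)}$ are all the posets obtainable from $D$ by the two dualities.

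\begin{definition}
Every domain is $(-1)$-regular. It \emph{passes step $0$}, and is \emph{$0$-regular}, if it lies in $\bA$. For $n\ge1$, an $(n-1)$-regular domain $D$ \emph{passes step $n$} if
\begin{enumerate}[{\bf(R1)}]
\item $D^{(n)}$ is a Lawson compact algebraic domain,
\item for odd $n$, the Lawson topologies of $D^{(n)}$ and $D^{(n-1)}$ coincide.
\end{enumerate}
It is \emph{$n$-regular} if moreover $D^{(n)}\in\bA$. We call $D$ \emph{totally dualizable} if $D$ and $D^*$ are $n$-regular for all $n$.
\end{definition}

A domain that passes step $n$ can fail to be $n$-regular only if $n$ is odd and the top of $D^{(n)}$ is not compact. Let $D^+$ be $D$ with a new top and a new bottom. Both dualities commute with $D\mapsto D^+$ and with finite products. So if $D$ is $(n-1)$-regular and passes step $n$, then $D^+$ and $(D\times D)^+$ are $n$-regular.

Let $(X,Y)$ be admissible. Reversing the orders of source and target, and using Proposition~\ref{p:adm}, we obtain
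\begin{equation}\label{e:star}
K([X\to Y]^*)\cong\LC(X^\op,Y^*),
\end{equation}
where $X^\op$ carries the topology of $X$. If in addition $Y^\op\in\bA$ has the same Lawson topology as $Y$, then
\begin{equation}\label{e:op}
[X\to Y]^\op\cong[X^*\to Y^\op].
\end{equation}
Indeed, both sides consist of the monotone maps $K(X)^\op\to Y^\op$. Under \eqref{e:op} the Lawson topology of $[X\to Y]$ becomes the pointwise topology of the right side.

To iterate these formulas, put
\[
Z_{1}(D,E)=[D\to E^*]^*,\qquad Z_{-1}(D,E)=[D^*\to E].
\]

\begin{proposition}\label{p:transport}
Let $D,D^*,E,E^*$ be bifinite, $\eps=\pm1$, $n\ge0$ and $Z=Z_\eps(D,E)$. Suppose that $D$ is $(n+\eps)$-regular and $E$ is $n$-regular. Then the following are equivalent:
\begin{enumerate}[(1)]
\item The pairs $(D^{(m+\eps)},E^{(m)})$, $0\le m\le n$, are admissible.
\item For $0\le m\le n$, if $Z$ is $(m-1)$-regular, then it passes step $m$.
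\end{enumerate}
In this case $Z$ is $n$-regular and $Z^{(n)}\cong[D^{(n+\eps)}\to E^{(n)}]$.
\end{proposition}
\begin{proof}
Let $H(m)$ say that $(D^{(m+\eps)},E^{(m)})$ is admissible, that $Z$ is $m$-regular, and that $Z^{(m)}\cong[D^{(m+\eps)}\to E^{(m)}]$. By Lemma~\ref{l:bif}, $H(-1)$ holds if $\eps=1$, and $H(0)$ holds if $\eps=-1$.

Assume $H(m-1)$, where $m\le n$. If $m$ is even, then $m+\eps$ is odd, and \eqref{e:star} gives $K(Z^{(m)})\cong\LC(D^{(m+\eps)},E^{(m)})$. If $m$ is odd, then \eqref{e:op} gives $Z^{(m)}\cong[D^{(m+\eps)}\to E^{(m)}]$, with the topology of $Z^{(m-1)}$ corresponding to the pointwise one. In both cases Proposition~\ref{p:adm} shows that $Z$ passes step $m$ exactly when $(D^{(m+\eps)},E^{(m)})$ is admissible, and that $H(m)$ then holds.
\end{proof}

For $\eps=1$ the source is one step ahead of the function space. This drives the next induction.

\begin{lemma}\label{l:pass}
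Let $\bC$ be a symmetric category of algebraic domains. Suppose that $\bC$ contains a totally dualizable non-lattice, or that it has lifting and contains a non-lattice. Then for each $n\ge0$, every $(n-1)$-regular member of $\bC$ passes step $n$.
\end{lemma}
\begin{proof}
Step $0$ is Lemma~\ref{l:fs}. Assume the claim for all steps up to $n$, and let $D\in\bC$ be $n$-regular. There is an $n$-regular non-lattice $E\in\bC$. Under the second hypothesis, apply $(\cdot)^+$ to any non-lattice $n$ times and use the induction hypothesis. Then $E^{(n)}$ is also a non-lattice.

Put $Z=Z_1(D,E)\in\bC$. Then $Z$ is $(n-1)$-regular and $Z^{(n-1)}\cong[D^{(n)}\to E^{(n-1)}]$, with an admissible pair. This follows from Lemma~\ref{l:bif} if $n=0$, and from Proposition~\ref{p:transport} and the induction hypothesis if $n\ge1$. By the induction hypothesis again, $Z$ passes step $n$.

If $n$ is even, \eqref{e:star} shows that $\LC((D^{(n)})^\op,E^{(n)})$ has property M. If $n$ is odd, \eqref{e:op} shows that $[(D^{(n)})^*\to E^{(n)}]$ is algebraic, with the pointwise topology as its Lawson topology. By the corresponding part of Lemma~\ref{l:force}, $D$ passes step $n+1$.
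\end{proof}

\begin{theorem}[Dichotomy theorem]\label{t:dich}
A symmetric category $\bC$ of algebraic domains with lifting is contained in $\SCL$ or consists of totally dualizable domains.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:scl} we may assume that $\bC$ contains a non-lattice. Suppose $D\in\bC$ is $(n-1)$-regular but not $n$-regular. By Lemma~\ref{l:pass} it passes step $n$. So $n$ is odd, and $P=K(D^{(n)})^\op$ is a filtered poset with a greatest element $1$ and no least element.

The domain $W=(D\times D)^+\in\bC$ is $n$-regular. By Lemma~\ref{l:pass} it is $(n+1)$-regular and passes step $n+2$. Hence every clopen lower set of
\[
X=W^{(n+1)}\cong\Id((P\times P)^+)
\]
is a union of clopen principal lower sets. In particular, $X\setminus\ua(1,1)$ contains a clopen set $\da w$. The complement of $\da w$ is generated by finitely many compact elements other than $\bot$, so it lies in $\ua(p,p)$ for some $p\in P$. Take $q<p$. Then $(q,1)$ and $(1,q)$ are below $w$, and hence so is their join $(1,1)$. This is a contradiction.
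\end{proof}

\section{Maximal symmetric categories}

The iterated duals of a member of a symmetric category need not belong to that category, so they need not be bifinite. In this section we distinguish categories by the places at which bifiniteness is allowed to fail.

\subsection{The categories $\bC_N$}

\begin{definition}
A set $N$ of positive integers is \emph{sparse} if it contains no two consecutive integers. Let $\bC_N$ be the class of totally dualizable domains $D$ such that $D^{(n)}$ and $(D^*)^{(n)}$ are bifinite for all $n\ge0$ outside $N$.
\end{definition}

Every $\bC_N$ contains all finite bounded posets. The maximal sparse sets are those that begin with $1$ or $2$ and continue forever with gaps $2$ or $3$. There are continuum many of them.

\begin{proposition}\label{p:CN}
If $N$ is sparse, then $\bC_N$ is a symmetric category with lifting.
\end{proposition}
\begin{proof}
Closure under Lawson duals and finite products is immediate. The iterated duals of a lifting are obtained by adjoining a top or a bottom, so lifting is also clear.

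Let $D,E\in\bC_N$. One of any two consecutive indices lies outside $N$. By Lemma~\ref{l:bif}, all pairs $(D^{(m+\eps)},E^{(m)})$ are therefore admissible. By Proposition~\ref{p:transport} and Lemma~\ref{l:bif}, $Z_\eps(D,E)$ is $n$-regular for every $n$, and $Z_\eps(D,E)^{(n)}$ is bifinite for $n\notin N$. Finally, $[D\to E]\cong Z_{-1}(D^*,E)$ and $[D\to E]^*\cong Z_1(D,E^*)$.
\end{proof}

Classical FCA exchanges a concept lattice with its order dual. If that duality is required as well, there is a largest category.

\begin{corollary}\label{c:both}
$\bC_\emptyset$ is the largest symmetric category of algebraic domains that has lifting and is closed under order duals.
\end{corollary}
\begin{proof}
The domains $D$ and $D^\op$ have the same iterated duals, so $\bC_\emptyset$ is closed under order duals. Let $\bC$ be any category as in the statement. All iterated duals of its members lie in $\bC$ and are bifinite. So it suffices to show that every $D\in\bC$ passes step $1$.

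The two-element chain $2$ lies in $\bC$. By \eqref{e:star}, $[D\to2]^*$ is the lattice of open lower sets of $D$. It is distributive, and both it and its order dual are continuous. Hence each of its elements is a join of join-primes \cite[Theorem I-3.16]{GHK}. A nonempty join-prime $V$ is directed, since otherwise $V=(V\setminus\ua x)\cup(V\setminus\ua y)$ for some $x,y\in V$. So a clopen lower set is an irredundant finite union of open ideals $V_i$. It is closed, so $\bigvee V_i$ lies in some $V_j$, and irredundancy gives $j=i$. Thus each $V_i$ is principal, and (D4) applies to $D^\op$.
\end{proof}

It is not yet clear that $\bC_N$ depends on $N$. The next two subsections prove the following.

\begin{proposition}\label{p:test}
Let $j\ge1$, and let $Y\in\bA$ be non-bifinite. There is a countably based $D\in\bC_{\{j\}}$ such that $(D^{(j)},Y)$ is not admissible. In particular, $D^{(j)}$ is not bifinite.
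\end{proposition}

We first build lattices $\Lambda_k$, $k\in\mathbb Z$, with a common gap that is filled only in $\Lambda_0$. We then place finite pieces of $Y$ over the points near the gap, and an infinite piece over the points in it.

\subsection{A sequence of lattices}

Let $C$ be the chain $c_1<c_2<\dots<y<\dots<d_2<d_1$. Order $\Gamma=C\times\mathbb Z$ by
\[
(x,i)\le(z,l)\iff l\ge i+2,\ \text{ or }\ (l=i+1\text{ and }x<z),\ \text{ or }\ (l=i\text{ and }x\le z).
\]
Identify $C$ with $C\times\{0\}$ and put $\kappa(x,i)=(x,i+1)$. Checking the cases $l-i\le-1$, $l-i=0$, $l-i=1$ and $l-i\ge2$ gives
\begin{equation}\label{e:split}
u\not\le v\iff v\le\kappa u\qquad(u,v\in\Gamma).
\end{equation}

Let $\eta:P\to\FD(P)$ be the embedding of a poset into the free bounded distributive lattice over it. Each element of $\FD(P)$ is a finite join of finite meets of generators, and also a finite meet of finite joins of generators. For finite $A,B\subseteq P$,
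\begin{equation}\label{e:free}
\textstyle\bigwedge\eta(A)\le\bigvee\eta(B)\iff a\le b\text{ for some }a\in A,\ b\in B.
\end{equation}
In particular, the generators are join-prime, meet-prime and different from $0$ and $1$. The functor $\FD$ preserves order embeddings and directed unions.

As in the usual solution of a domain equation, let $\Lambda$ be the union of the chain of embeddings
\[
\Gamma\xrightarrow{\ \eta\ }\FD(\Gamma)\xrightarrow{\ \FD(\eta)\ }\FD^2(\Gamma)\xrightarrow{\ \FD^2(\eta)\ }\cdots.
\]
By naturality, the maps $\eta:\FD^i(\Gamma)\to\FD^{i+1}(\Gamma)$ combine to an order embedding $\eta:\Lambda\to\Lambda$. It fixes $\Gamma$ pointwise and exhibits the countable lattice $\Lambda$ as $\FD(\Lambda)$.

Put $\Gamma_k=\Gamma\setminus\set{(y,i)}{i\ne k}$, so that $\kappa\Gamma_k=\Gamma_{k+1}$. Let $\Lambda_k$ be the least bounded sublattice of $\Lambda$ that contains $\Gamma_k$ and is closed under $\eta$. With $c_0=0$ and $d_0=1$, define
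\[
|a|=\sup\set{n}{c_n\le a\le d_n}\in\mathbb N\cup\{\infty\}\qquad(a\in\Lambda).
\]
Then $|c_n|=n$ and $|y|=\infty$. Also $a\le b\le c$ implies $|b|\ge\min(|a|,|c|)$.

\begin{lemma}\label{l:lambda}
\begin{enumerate}[(1)]
\item For $u\in\Gamma$ and $a\in\Lambda$, we have $u\not\le a$ if and only if $a\le\kappa u$.
\item For $a\in\Lambda_k$ there are finite sets $B\subseteq\Lambda_{k+1}$ and $B'\subseteq\Lambda_{k-1}$ with $\Lambda\setminus\ua a=\da B$ and $\Lambda\setminus\da a=\ua B'$.
\item If $k\ne0$ and $a\in\Lambda_k$, then $|a|<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The set of $a$ for which the equivalence holds contains $0$, $1$ and, by \eqref{e:split}, all of $\Gamma$. It is closed under $\vee$ and $\wedge$, because $u$ is join-prime and $\kappa u$ is meet-prime. It is closed under $\eta$, because $\eta$ is an order embedding fixing $u$ and $\kappa u$. So it is all of $\Lambda$.

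(2) Write $\Lambda_k=\bigcup_i\Lambda_k^i$, where $\Lambda_k^0=\Gamma_k$ and $\Lambda_k^{i+1}$ is the bounded sublattice generated by $\eta(\Lambda_k^i)$. We find $B$ by induction on $i$. Part (1) covers $i=0$.

The complement of $\ua(a\vee a')$ is the union of the complements of $\ua a$ and $\ua a'$. So in the induction step we may take $a=\bigwedge\eta(A)$ with $A\subseteq\Lambda_k^i$ finite. By the induction hypothesis and closure of $\Lambda_{k+1}$ under meets, $\Lambda\setminus\ua A=\da B_0$ for a finite $B_0\subseteq\Lambda_{k+1}$. Put $m=\bigvee\eta(B_0)\in\Lambda_{k+1}$. By \eqref{e:free}, $a\not\le m$. If $a\not\le b$, then $b\le\bigvee\eta(H)$ for some finite $H$ with $a\not\le\bigvee\eta(H)$. By \eqref{e:free}, $H\subseteq\da B_0$, so $b\le m$. Hence $\Lambda\setminus\ua a=\da m$. The argument for $B'$ is dual, with $\kappa^{-1}$ in place of $\kappa$.

(3) The set of $a$ with $|a|<\infty$ contains $0$, $1$ and $\Gamma_k$, and $|\eta a|=|a|$. If $a\vee b$ or $a\wedge b$ lies in $[c_n,d_n]$ with $n\ge1$, then so does $a$ or $b$, by primeness of $c_n$ and $d_n$. So this set is also a sublattice.
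\end{proof}

\subsection{A sequence of formal contexts}

Fix a non-bifinite $Y\in\bA$. The next lemma extracts a convenient witness. Its part (2) is the argument of Smyth \cite{Smyth}.

\begin{lemma}\label{l:thin}
There are a countably infinite set $L\subseteq K(Y)$ containing $\bot$ and a finite set $F\subseteq L$ such that
\begin{enumerate}[(1)]
\item $L\setminus\ua k$ is finite for each $k\in L$,
\item if a monotone $\varphi:L\to Y$ satisfies $\varphi(k)\le k$ on $L$ and $\varphi(k)=k$ on $F$, then $\varphi(k)=k$ on $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (D5) there is a finite $K_0\ni\bot$ with $K=\bigcup_iK_i$ infinite. The accumulation points of $K$ form a nonempty closed set. Let $z$ be a minimal one, and put $L=K\cap\da z$ and $F=K_0\cap\da z$.

Suppose $L\subseteq K_n$ for some $n$. The points $x$ with $K_{n+1}\cap\da x=L$ form a neighbourhood of $z$. For such $x$, induction on $i$ gives $K_i\cap\da x\subseteq K_n$ for all $i$. So this neighbourhood meets $K$ only inside the finite set $K_n$, which is impossible. Hence $L$ is infinite.

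Every accumulation point of $L$ lies in $\da z$ and so equals $z$. For $k\in L$ the closed set $Y\setminus\ua k$ misses $z$, which proves (1). Each element of $L\cap K_{i+1}$ is a minimal upper bound of a subset of $L\cap K_i$, so (2) follows by induction on $i$.
\end{proof}

Let $Q$ consist of $L$ with a chain $\Omega=\{\dots<t_2<t_1<t_0\}$ placed above it. By Lemma~\ref{l:thin}(1), an upper set of $Q$ that meets $L$ is cofinite, and a lower set properly contained in $L$ is finite. Therefore:
\begin{enumerate}[{\bf(Q)}]
\item Every upper set of $Q$ other than $\Omega$, and every lower set other than $L$, is finitely generated. The upper sets other than $\Omega$ are closed under binary intersection.
\end{enumerate}
As $L$ has no greatest element, it is the union of an increasing sequence of finite lower sets $L_n$ with $L_0=\{\bot\}$. Put $Q_n=L_n\cup\{t_0,\dots,t_n\}$. Let $\gamma_n:Q\to Q_n$ fix $Q_n$ and send all other points to $t_n$. Put $Q_\infty=Q$ and $\gamma_\infty=\mathrm{id}$. These maps are closure operators, and $\gamma_m\gamma_n=\gamma_{\min(m,n)}$. No set $\gamma_n^{-1}(\ua q)$ equals $\Omega$.

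Define
\[
P=\set{(a,q)}{a\in\Lambda,\ q\in Q_{|a|}},\qquad (a,q)\le(b,r)\iff a\le b\text{ and }q\le\gamma_{|a|}(r).
\]
If $a\le b\le c$ and $r\in Q_{|c|}$, then $|b|\ge|a|$ or $|b|\ge|c|$, and in either case
\begin{equation}\label{e:gamma}
\gamma_{|a|}\gamma_{|b|}(r)=\gamma_{|a|}(r).
\end{equation}
So $P$ is a countable poset, with least element $(0,\bot)$ and greatest element $(1,t_0)$. Let $P_k$ consist of the pairs with first coordinate in $\Lambda_k$, and put $X_k=\Id(P_k)$.

\begin{lemma}\label{l:P}
Let $p,p'\in P_k$. With upper and lower sets taken in $P$:
\begin{enumerate}[(1)]
\item $\ua p\cap\ua p'$ is generated by a finite subset of $P_k$, and $X_k$ is bifinite if $k\ne0$.
\item $\da p\cap\da p'$ is generated by a finite subset of $P_k$, and $X_k^*$ is bifinite for all $k$.
\item $P\setminus\ua p$ is generated by a finite subset of $P_{k+1}$.
\item $P\setminus\da p$ is generated by a finite subset of $P_{k-1}$.
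\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=(a,q)$ and $p'=(a',q')$.

(1) Put $b=a\vee a'$. By \eqref{e:gamma}, any upper bound $(c,r)$ of $p$ and $p'$ lies above the upper bound $(b,\gamma_{|b|}(r))$. The upper bounds with first coordinate $b$ correspond to the points of
\[
Q_{|b|}\cap\gamma_{|a|}^{-1}(\ua q)\cap\gamma_{|a'|}^{-1}(\ua q').
\]
This set is finite if $|b|<\infty$, and finitely generated by (Q) otherwise. If $k\ne0$, the pairs over a finite join-subsemilattice of $\Lambda_k$ containing $0$ form a finite set, by Lemma~\ref{l:lambda}(3). By the above, this set is normal in $X_k$.

(2) Fix $n<\infty$ and a finite set $A\subseteq\Lambda_k$ that is closed under meets and contains $1$ and all $d_i,\kappa c_i$ with $1\le i\le n$. For $b\in\Lambda$, let $\bar b$ be the least element of $A$ above $b$. By Lemma~\ref{l:lambda}(1), $\min(n,|\bar b|)=\min(n,|b|)$. So
\[
\Phi(b,r)=(\bar b,\gamma_n(r))
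\]
defines an idempotent map $P\to P_k$ above the identity, with finite image. It is monotone, since $r\le\gamma_{|b|}(r')$ implies $\gamma_n(r)\le\gamma_n\gamma_{|b|}(r')=\gamma_{|\bar b|}\gamma_n(r')$. For large $n$ and $A$ it fixes any given finite subset of $P_k$. Its image is normal in $\Id(P_k^\op)$. If it fixes $p$ and $p'$, then $s\le p,p'$ implies $s\le\Phi(s)\le p,p'$.

(3) Let $(b,r)\not\ge p$. If $b\not\ge a$, then $(b,r)\le(m,t_0)\not\ge p$ for some $m$ in the finite set $B$ of Lemma~\ref{l:lambda}(2). Otherwise $r$ lies in the lower set $R=Q\setminus\gamma_{|a|}^{-1}(\ua q)$. By (Q), $R$ is generated by a subset of some $Q_n$ with $n<\infty$, so $\gamma_n(R)\subseteq R$. Fix a map $\Phi:P\to P_{k+1}$ as in (2) for this $n$. Then $(b,r)\le\Phi(b,r)\not\ge p$, and $\Phi$ has finite image.

(4) Choose $n<\infty$ so that $Q_n$ contains $q$ and a generating set of $Q\setminus\da q$. Let $(b,r)\not\le p$. If $b\not\le a$, then $(b,r)\ge(m,\bot)\not\le p$ for some $m$ in the finite set $B'$ of Lemma~\ref{l:lambda}(2). Otherwise $r\not\le\gamma_{|b|}(q)$. If $|b|=i<n$, then $(b,r)\ge(c_i,r)\not\le p$. If $|b|\ge n$, then $r\not\le q$, so there is $r'\in Q_n$ with $r'\le r$ and $r'\not\le q$. Then $(b,r)\ge(c_n,r')\not\le p$. Only finitely many elements of $P_{k-1}$ have been used.
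\end{proof}

The next proposition plays the part of the basic theorem on concept lattices for our sequence.

\begin{proposition}\label{p:galois}
The derivation operators of the context $(P_{k+1},P_k,\ge)$ restrict to an isomorphism $X_k^\op\cong X_{k+1}^*$. It is a homeomorphism for the Lawson topologies of $X_k$ and $X_{k+1}^*$, and both domains lie in $\bA$.
\end{proposition}
\begin{proof}
Both domains lie in $\bA$ by parts (1) and (2) of Lemma~\ref{l:P}. View $X_{k+1}^*$ as the set of filters of $P_{k+1}$. We use the fact that a directed set covered by finitely many lower sets lies in one of them, and its dual.

For an ideal $I$ of $P_k$, the set $\omega(I)$ of its upper bounds in $P_{k+1}$ is a filter, by part (2). Dually, $\alpha(J)$ is an ideal for every filter $J$, by part (1). Let $p\in P_k\setminus I$, and write $P\setminus\ua p=\da B$ as in part (3). Then $I\subseteq\da m$ for some $m\in B$, and $p\not\le m$. Thus $\alpha\omega(I)=I$. Dually, $\omega\alpha(J)=J$ by part (4).

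Finally, $p\notin\alpha(J)$ if and only if $J$ meets $B$, which is a clopen condition. So $\alpha$ is a continuous bijection between compact Hausdorff spaces.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:test}]
By Proposition~\ref{p:galois}, each $X_k$ is totally dualizable, and for $i\ge0$,
\[
X_k^{(2i)}\cong X_{k+i},\quad X_k^{(2i+1)}\cong X_{k+i+1}^*,\quad
(X_k^*)^{(2i)}\cong X_{k-i}^*,\quad (X_k^*)^{(2i+1)}\cong X_{k-i-1}.
\]
Take $D=X_{-i}$ if $j=2i$, and $D=X_{i+1}^*$ if $j=2i+1$. Then $D^{(j)}\cong X_0$. By Lemma~\ref{l:P}, all other iterated duals of $D$ and $D^*$ are bifinite. So $D\in\bC_{\{j\}}$.

It remains to show that $(X_0,Y)$ is not admissible. Define $f:P_0\to Y$ by
\[
f(b,r)=\begin{cases}\bot&\text{if }b\not\ge y,\\ r&\text{if }b\ge y\text{ and }r\in L,\\ \top&\text{if }b\ge y\text{ and }r\in\Omega.\end{cases}
\]
If $y\le b$ and $(b,r)\le(b',r')$, then $|b|\ge|b'|$ and hence $r\le r'$. So $f$ is monotone. It lies in the basic set given by the conditions $k\le g(y,k)$, $k\in F$. If the pair were admissible, this basic set would contain some $g\le f$ with finite image. But Lemma~\ref{l:thin}(2) gives $g(y,k)=k$ for all $k$ in the infinite set $L$, a contradiction. The last assertion follows from Lemma~\ref{l:bif}.
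\end{proof}

\subsection{Maximality theorem}

\begin{theorem}[Maximality theorem]\label{t:main}
Let $N$ and $N'$ be distinct maximal sparse sets.
\begin{enumerate}[(1)]
\item $\bC_N$ is maximal among the symmetric categories of algebraic domains with lifting.
\item The countably based members of $\bC_N$ form a category that is maximal among the symmetric categories of countably based algebraic domains with lifting.
\item No symmetric category of continuous domains, with or without lifting, contains the countably based members of both $\bC_N$ and $\bC_{N'}$.
\end{enumerate}
Consequently, any family of symmetric categories such that every symmetric category lies in one of them has at least continuum many members.
\end{theorem}
\begin{proof}
Let $\bC$ be a symmetric category containing the countably based members of $\bC_N$. We claim that every totally dualizable $E\in\bC$ lies in $\bC_N$.

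The algebraic members of $\bC$ are bifinite by Lemma~\ref{l:fs}, so they form a symmetric category. It contains a finite bounded non-lattice, so Lemma~\ref{l:pass} applies to it. Suppose $E\notin\bC_N$. After replacing $E$ by $E^*$ if necessary, $Y=E^{(n)}$ is non-bifinite for some $n\notin N$, and necessarily $n\ge1$. Since $N$ is maximal, $j=n+\eps\in N$ for some $\eps=\pm1$.

Proposition~\ref{p:test} gives a countably based $D\in\bC_{\{j\}}\subseteq\bC_N$ such that $(D^{(n+\eps)},E^{(n)})$ is not admissible. On the other hand, $Z_\eps(D,E)$ is an algebraic member of $\bC$. By Lemma~\ref{l:pass} it satisfies condition (2) of Proposition~\ref{p:transport}, so this pair is admissible. The contradiction proves the claim.

If $\bC$ consists of algebraic domains and has lifting, then all its members are totally dualizable by Theorem~\ref{t:dich}. Hence $\bC\subseteq\bC_N$. With Proposition~\ref{p:CN} this gives (1). It also gives (2), because products, function spaces, liftings and Lawson duals of countably based bifinite domains are countably based.

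For (3), choose $j\in N'\setminus N$. Let $Y$ be the ideal completion of the ordinal sum of a bottom, a sequence of two-element antichains, and a top. It lies in $\bA$ and is not bifinite. Proposition~\ref{p:test} gives a countably based $D\in\bC_{N'}$ with $D^{(j)}$ non-bifinite. So $D$ is totally dualizable and $D\notin\bC_N$. By the claim, $D\notin\bC$.

The final assertion follows from (3), since there are continuum many maximal sparse sets.
\end{proof}

\section{Conclusions and future work}

The exchange of objects and attributes is compatible with higher types, but it changes the classification of domains. If the flat lattice of natural numbers is present, the stably continuous lattices with compact top form the largest possible category. For algebraic domains with lifting, the only alternative to lattices is total dualizability, and that alternative contains at least continuum many maximal categories. Requiring order duals as well leaves the single largest category $\bC_\emptyset$.

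Two questions remain open. (1) Do the algebraic members of $\SCL$ and the categories $\bC_N$ exhaust the maximal symmetric categories of algebraic domains with lifting? By Theorem~\ref{t:dich}, a further one would have to contain $D$ and $E$ with both $D^{(n)}$ and $E^{(n+1)}$ non-bifinite for some $n$. (2) What replaces total dualizability for continuous domains? Proposition~\ref{p:web} gives the first necessary condition, and the results of \cite{LL26} suggest that the answer involves web spaces.

\end{document}
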